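# Chromatic Correlation Clustering Below Two with a Compact Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chromatic Correlation Clustering (CCC) asks for a colored partition of an edge-colored graph with the fewest disagreements. Its standard linear program has cubic size and integrality gap at least 2, even in the one-color case, which is Correlation Clustering (CC). The known algorithms that beat 2 rely on high levels of a hierarchy or on enumeration that is exponential in an accuracy parameter. We show that cubic size suffices. A semidefinite program (SDP) with $O(|L|n^3)$ variables, for $n$ vertices and $|L|$ colors, can be rounded within a factor of $19/10$ for CCC and $7/4$ for CC. The best published ratios for the standard linear programs are 2.15 and 2.06. Our algorithm solves the SDP once, colors the vertices, and runs a pivot procedure that draws one Gaussian vector per cluster.

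## 1 Introduction

In Correlation Clustering [5], every pair of objects is marked similar or dissimilar, and one seeks a partition that contradicts as few marks as possible. Chromatic Correlation Clustering, due to Bonchi et al. [6], also records the type of each similarity as a color. Each cluster receives a color, and a similar pair is satisfied only inside a cluster of its own color.

The approximation algorithms for both problems fall into two groups. Those in the first group are combinatorial pivot rules or round a small relaxation, and their ratios are not below 2. Those in the second group beat 2, but are polynomial mainly in an asymptotic sense. This paper gives an algorithm of the first kind with a ratio below 2.

**Related work.** For CC, Ailon et al. [1] introduced the pivot method and rounded the standard linear program (LP) within 2.5. Chawla et al. [11] reached 2.06, and the integrality gap is at least 2 [10]. For CCC, Anava et al. [2] obtained the ratio 4 and Klodt et al. [18] obtained 3. Xiu et al. [23], whose work is our starting point, obtained 2.5 by first coloring the vertices and then pivoting inside each color class. Fan et al. [15] improved this to 2.15 and proved a lower bound of 2.11 for that rounding framework.

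Cohen-Addad et al. [13] were the first to pass 2 for CC, with the ratio $1.994+\varepsilon$ from $O(1/\varepsilon^2)$ rounds of the Sherali–Adams hierarchy. Later work gave $1.73+\varepsilon$ [12] and, by local search, $1.847+\varepsilon$ [14]. The exponential-size cluster LP led to $1.485+\varepsilon$ [8, 9] and $1.3865+\varepsilon$ [16]. Azizeddin and Kipouridis [4] combined it with an SDP to get slightly below $4/3$. For CCC, Lee et al. [19] obtained $18/11+\varepsilon$ from a chromatic cluster LP. All these algorithms contain a step whose running time is exponential in a polynomial of $1/\varepsilon$.

**Our contributions.** We add to the standard LP one variable per triple and color, and one $n\times n$ semidefinite constraint per vertex and color. We prove that the resulting relaxation has integrality gap at most $19/10$ for any number of colors, and at most $7/4$ for one color. To our knowledge, no relaxation of cubic size was known to have a gap below 2 for either problem. The algorithm uses no preclustering, conditioning or enumeration, and its running time is polynomial in $n$, $|L|$ and $\log(1/\varepsilon)$. We do not improve the ratios of [4, 19] for unrestricted polynomial time.

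We keep the two phases of Xiu et al. [23] and change both. The coloring phase combines a random threshold, as in Veldt [22], with exponential clocks [7, 17], and then rescales the fractional solution. The pivot phase makes correlated decisions, as in [13], but obtains the correlation from the Gaussian rounding of Raghavendra and Tan [20]. This rounding distorts pairwise probabilities by a constant, where the hierarchy distorts them by $\varepsilon$. Our main observation is that the constant is affordable. We pay for it with the variance of the number of similar neighbors that join the pivot. Covariance and variance inequalities were used for the cluster LP in [8, 16]. Here we apply one to the output of the Gaussian rounding, so that we need only a one-sided bound on its distortion and Slepian's inequality.

## 2 Preliminaries

An instance consists of a complete graph $(V,E)$ with $|V|=n$, a set $L$ of colors, and a map $\phi\colon E\to L\cup\{\gamma\}$, where $\gamma\notin L$ marks dissimilar pairs. A solution partitions $V$ and gives each cluster a color from $L$. A pair of color $c\in L$ is a disagreement unless it lies in a cluster of color $c$. A pair of color $\gamma$ is a disagreement if it lies in any cluster. We write $s^+=\max\{s,0\}$. All decimals in the proofs are exact.

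The relaxation has a variable $y^c_T$ for each $c\in L$ and each $T\subseteq V$ with $1\le |T|\le3$. It indicates that $T$ lies in one cluster of color $c$. Subscripts denote sets, so $y^c_{wvv}=y^c_{wv}$. Let

$$sdp(uv)=\begin{cases}1-y^{\phi(uv)}_{uv},&\phi(uv)\in L,\\ \sum_{c\in L}y^c_{uv},&\phi(uv)=\gamma.\end{cases}$$

The program **[CCC-SDP]** minimizes $\sum_{uv\in E}sdp(uv)$ subject to

$$\sum_{c\in L}y^c_v=1\qquad\forall v,\tag{1}$$
$$0\le y^c_{uvw}\le y^c_{uv}\le y^c_u\qquad\forall u,v,w,c,\tag{2}$$
$$y^c_{wu}+y^c_{wv}-y^c_{wuv}\le y^c_w\qquad\forall u,v,w,c,\tag{3}$$
$$\big(y^c_{wuv}\big)_{u,v\in V}\succeq0\qquad\forall w,c.\tag{4}$$

Every clustering satisfies these constraints. In particular, its matrix in (4) is either zero or $\mathbf 1_C\mathbf 1_C^{\top}$, where $C$ is the cluster of $w$.

We use two published facts about Gaussians. Let $F$ be the standard normal distribution function.

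**Lemma 2.1.** *Let $p,q\in(0,1)$ and $(p+q-1)^+\le t\le\min\{p,q\}$. Let $\xi,\xi'$ be jointly Gaussian standard normal variables with correlation $(t-pq)/\sqrt{p(1-p)q(1-q)}$, and let $P=\Pr[F(\xi)\le p,\ F(\xi')\le q]$.*

*(a) (Raghavendra and Tan [20]) $p+q-2P\ge0.85\,(p+q-2t)$. Equivalently, $P\le0.85t+0.075(p+q)$.*

*(b) (Slepian [21]) If $t\ge pq$, then $P\ge pq$.*

Part (a) is the per-edge guarantee of the bias-preserving rounding for Max Bisection. Its constant, about 0.858, was determined with computer assistance in [20]; see also [3]. The rest of our proof can be checked by hand. If $p$ or $q$ is 0 or 1, then $P=t=pq$ and both conclusions still hold.

## 3 An SDP-based Approximation Algorithm

Define

$$\lambda(x)=\tfrac3{16}(1-4x)^+,\qquad g(a)=\min\{1,\ 0.8a+0.75a^2\}.$$

**Algorithm 1: SDP-Clustering.** The input is an instance and a feasible solution $y$ of [CCC-SDP].

*Phase 1: Partitioning.*

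1. Draw $U$ uniformly from $[3/8,13/16]$ and set $\tau=\max\{U,0.51\}$. Draw independent exponential variables $X_c$ of mean 1 for $c\in L$.
2. If a vertex $v$ has a color $c$ with $y^c_v>\tau$, call $v$ *settled*, put it in $S_c$, and set $\nu_v=1$.
3. Put every other vertex $v$ in the class $S_c$ for which $X_c/y^c_v$ is smallest, and set $\nu_v=y^c_v$.

*Phase 2: Clustering.* Treat each class $S_c$ separately. Set $z_v=1$ for its vertices, and $z_T=y^c_T/\max_{v\in T}\nu_v$ for its pairs and triples. Start with $W=S_c$ and repeat the following steps until $W$ is empty.

4. Pick a uniformly random pivot $w\in W$.
5. Call a pair $wv$ *positive* if $\phi(wv)=c$ and *negative* if $\phi(wv)=\gamma$. Give every other pair $wv$ one of the two signs by a fresh fair coin.
6. Draw jointly Gaussian standard normal variables $\xi_v$ whose correlation matrix is the normalization of $(z_{wuv}-z_{wu}z_{wv})_{u,v}$. Vertices with $z_{wv}\in\{0,1\}$ get independent variables.
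7. Start a cluster $C=\{w\}$ of color $c$. For each $v\in W\setminus\{w\}$:
   - If $wv$ is positive, declare it *forced* with probability $\lambda(1-z_{wv})$, independently. Add $v$ to $C$ if $wv$ is forced or $F(\xi_v)\le z_{wv}$.
   - If $wv$ is negative, add $v$ to $C$ with probability $g(z_{wv})$, independently.
8. Output $C$ and remove it from $W$.

The next observation shows, by taking a Schur complement in (4), that Step 6 is well defined.

**Observation 3.1.** *On each class $S_c$, the values $z$ satisfy (1)–(4) with one color.*

*Proof.* Constraints (1) and (2) follow from $\nu_v\ge y^c_v$ and the monotonicity of the denominators. Fix $w$ and put $\ell_v=\nu_w/\max\{\nu_w,\nu_v\}\le1$. Unless $u=v=w$, we have $z_{wuv}=\min\{\ell_u,\ell_v\}\,y^c_{wuv}/\nu_w$. The matrix $(\min\{\ell_u,\ell_v\})$ is positive semidefinite, and hence so is its entrywise product with the matrix in (4). Raising the entry $(w,w)$ from $y^c_w/\nu_w$ to 1 preserves this property. Finally, for distinct $u,v,w$ with $\ell_u\ge\ell_v$,

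$$z_{wu}+z_{wv}-z_{wuv}=\frac{\ell_uy^c_{wu}+\ell_v(y^c_{wv}-y^c_{wuv})}{\nu_w}\le\frac{y^c_w}{\nu_w}\le1.\qquad\square$$

**Theorem 3.2.** *For every feasible $y$, the expected number of disagreements of SDP-Clustering is at most $\frac{19}{10}\sum_{uv}sdp(uv)$. If $|L|=1$, it is at most $\frac74\sum_{uv}sdp(uv)$.*

The feasible region is bounded, and $y^c_T=2^{1-|T|}/|L|$ lies in its relative interior. So a feasible solution within an additive $\varepsilon$ of optimal can be found in time polynomial in $n$, $|L|$ and $\log(1/\varepsilon)$. Instances of optimum zero are disjoint unions of monochromatic cliques and can be recognized directly. Theorem 3.2 therefore gives a $(19/10+\varepsilon)$-approximation for CCC and a $(7/4+\varepsilon)$-approximation for CC in that time.

## 4 Performance Analysis

### 4.1 Overview

After Phase 1, we give each pair a budget:

$$B(uv)=\begin{cases}\frac74(1-z_{uv}),&u,v\in S_c,\ \phi(uv)=c,\\[2pt] \frac74z_{uv},&u,v\in S_c,\ \phi(uv)=\gamma,\\[2pt] \frac{11}8,&u,v\in S_c,\ \phi(uv)\in L\setminus\{c\},\\[2pt] \mathbb 1[\phi(uv)\in L],&u,v\text{ in different classes.}\end{cases}$$

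Pairs of the third kind are called *neutral*. In Section 4.2 we show that the budgets pay for the clustering. Here we compare them with the SDP.

**Lemma 4.1.** *Every pair satisfies $\mathbb E[B(uv)]\le1.9\,sdp(uv)$.*

*Proof.* Given $\tau$, an unsettled vertex $v$ lands in $S_k$ with probability $y^k_v$.

Suppose first that $\phi(uv)=\gamma$. Given $\tau$, we have $\Pr[u,v\in S_c]\le\max\{\nu_u,\nu_v\}$, where the $\nu$'s are the values used when both vertices lie in $S_c$. Hence $\mathbb E[B(uv)]\le\frac74\sum_cy^c_{uv}$.

Now let $\phi(uv)=c\in L$, and name the endpoints so that

$$M:=y^c_u\ \ge\ m:=y^c_v\ \ge\ a:=y^c_{uv}.$$

Call $1-B(uv)$ the *gain*. It equals $\frac74a/\max\{\nu_u,\nu_v\}-\frac34$ if both endpoints get color $c$. It equals $-\frac38$ if they get the same other color, and 0 otherwise. We must show that its expectation is at least $1.9a-0.9$. With the vertex variables fixed, both sides are affine in $a$, and the claim is clear for $a=0$. So we may assume $a=m>0$. Put

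$$G=\frac{7m}{4M}-\frac34,\qquad G_1=\frac{7m}4-\frac34,\qquad \mu=\sum_{k\ne c}\min\{y^k_u,y^k_v\}\in[0,1-M].$$

Let $Q(s)=\Pr[\tau\ge s]$. It equals 1 for $s\le0.51$ and $(13-16s)^+/7$ for $s>0.51$.

Condition on a value of $\tau$ for which both endpoints are unsettled. They get the same color other than $c$ with probability at most $\mu$. They both get $c$ with probability $P_c=1/\sum_k\max\{y^k_u/M,\,y^k_v/m\}$. This sum lies between $1/m$ and $1/m+(1-M-\mu)/M$, so

$$m\ge P_c\ge\frac m{2-M-\mu}\ge m(M+\mu).\tag{5}$$

Let $\Gamma=mG-\frac38(1-M)$. If $G<0$, the conditional expected gain is at least $\Gamma$. If $G\ge0$, it is at least $mG(M+\mu)-\frac38\mu$. This is affine in $\mu$, with extreme values $mGM\ge mG_1$ and $\Gamma$. If instead $u$ is settled with color $c$ and $v$ is unsettled, the conditional expected gain is $mG_1$. In summary:

> (∗) If $v$ is unsettled and $u$ is not settled with a color other than $c$, the conditional expected gain is at least $\min\{mG_1,\Gamma\}$.

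*Case 1: $m>1/2$.* Here $\Gamma-mG_1=(1-M)\big(\frac{7m^2}{4M}-\frac38\big)\ge0$. For $\tau<m$ the gain is $G_1$, and otherwise (∗) applies. The expected gain is thus at least $G_1-Q(m)G_1(1-m)$. The target equals $G_1-0.15(1-m)$, so we need $Q(m)G_1\le0.15$. For $m\le0.51$ we have $G_1\le0.1425$. For larger $m$ we use $(13-16m)(7m-3)/28\le1849/12544<0.15$.

For the other two cases, let $m\le1/2$, $Q_0=Q(1-m)$ and $\Lambda=0.87m-0.375$. The AM–GM inequality gives $\frac{7m^2}{4M}+\frac38M\ge1.62m$, so $\Gamma\ge\Lambda$. Taking $M=1$ also gives $mG_1\ge\Lambda$. Moreover,

$$\min\{\Lambda,Q_0\Lambda\}-0.42(0.49-m)^+\ \ge\ 1.9m-0.9.\tag{6}$$

To see this, bound the first term below by $\min\{\Lambda,0\}$ for $m\le0.469$, by $0.64\Lambda$ for $0.469<m<0.49$, and by $\Lambda$ for $m\ge0.49$. The resulting linear inequalities hold on their ranges.

*Case 2: $m\le1/2$ and $M>0.51$.* With probability at least $Q_0$, the vertex $v$ is unsettled. Whenever it is, (∗) gives a conditional expected gain of at least $\Lambda$. If both endpoints are settled, their colors differ and the gain is 0. If only $v$ is settled, then $M\le\tau<1-m$. This has probability at most $\frac{16}7(0.49-m)^+$, and the conditional expected gain is at least $-\frac38\cdot0.49$. The expected gain is therefore at least the left side of (6).

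*Case 3: $m\le1/2$ and $M\le0.51$.* If $m\le1/4$, the gain is always at least $\min\{-\frac38,G_1\}\ge1.9m-0.9$. So let $m>1/4$, which gives $0<G\le1$.

When $\tau\ge1-m$, both endpoints are unsettled and (5) applies. When $\tau\ge\mu$, they are not both settled with the same color, and they share a color other than $c$ with probability at most $\mu$. Put $s=1-\mu\in[M,1]$ and $\theta(s)=(16s-3)/7$. The expected gain is at least

$$Q_0\,mG\,(1+M-s)+\tfrac38\,s\min\{1,\theta(s)\}-\tfrac38.$$

On $[M,5/8]$ this function of $s$ has derivative at least $\frac3{56}(32m-3)-m>0$, and on $[5/8,1]$ it is affine. So its minimum is at $s=1$ or $s=M$.

At $s=1$ its value is $Q_0mGM\ge Q_0\Lambda$, and (6) applies. At $s=M$, write $\theta=\theta(m)$, so that $0<\theta\le Q_0$. By AM–GM, $mG\ge\frac94m-\frac97M$. The value therefore exceeds $1.9m-0.9$ by at least

$$\theta\big(\tfrac94m-\tfrac97M\big)+\tfrac67M^2-\tfrac9{56}M-1.9m+0.525.$$

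The terms containing $M$ sum to at least $-\frac{27}{56}(\theta+\frac18)^2$. Substituting $m=(7\theta+3)/16$ leaves at least $0.5\theta^2-0.53\theta+0.16$, which is positive. $\square$

### 4.2 More Detailed Analysis

**Lemma 4.2.** *For every outcome of Phase 1 and every $c$, the expected number of disagreements among pairs in $S_c$ is at most $\sum_{uv\subseteq S_c}B(uv)$.*

We first record two properties of $g$. Let $D(a)=1.75a-2g(a)+g(a)^2$. For $a\in[0,1]$,

$$1-g(a)\le(1.07-1.25a)^+,\qquad D(a)\ge g(a)/100.\tag{7}$$

The first follows from $0.75(a-0.3)^2\ge0$. For the second, if $g(a)=1$ then $a>0.7$ and $D(a)>0.2$. Otherwise

$$D(a)-g(a)/100=a\,(0.142-0.8675a+1.2a^2+0.5625a^3).$$

Since $a^3\ge0.6a^2-0.09a$, the last factor is at least $0.142-0.918125a+1.5375a^2$, which has negative discriminant. In particular, (7) implies $g(a)\le1.75a$.

Consider one iteration. It decides exactly the pairs of $W$ that meet $C$. The *surplus* of such a pair is its budget minus its cost, and other pairs have surplus 0. For pairs of color $c$ and of color $\gamma$, respectively, the surplus is

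$$\sigma^+(uv)=\tfrac74(1-z_{uv})\,\mathbb 1[uv\text{ meets }C]-\mathbb 1[\text{exactly one of }u,v\text{ is in }C],$$
$$\sigma^-(uv)=\tfrac74z_{uv}\,\mathbb 1[uv\text{ meets }C]-\mathbb 1[u,v\in C].$$

A neutral pair always costs 1, so its surplus is

$$\tfrac38\,\mathbb 1[uv\text{ meets }C]=\tfrac12\big(\sigma^+(uv)+\sigma^-(uv)\big).\tag{8}$$

For the analysis, let all neutral pairs in $W$ receive independent fair signs at the start of the iteration. The algorithm uses only the signs at the pivot. Fix the signs, and let $\sigma(uv\mid w)$ be the expectation of $\sigma^+(uv)$ or $\sigma^-(uv)$, according to the sign of $uv$, given the pivot $w$. If $wu$ and $wv$ are both positive, let $K(uv\mid w)$ be the covariance of $\mathbb 1[u\in C]$ and $\mathbb 1[v\in C]$ given the pivot $w$. Otherwise let $K(uv\mid w)=0$. For a triangle, define

$$\Delta(uvw)=\sum_{\text{three choices of pivot}}\Big(\sigma(uv\mid w)-\tfrac65K(uv\mid w)\Big).$$

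The covariance term moves surplus between triangles. For example, take two positive pairs of value $1/2$ and a negative pair of value 0. This triangle has total surplus $-1/8$ and covariance $-1/4$. A positive triangle whose pair and triple values all equal $1/2$ has surplus $7/16$ and covariance $1/4$ at each pivot. After the correction, both are nonnegative. Appendix A shows that this happens for every triangle.

**Lemma 4.3.** *For all signs and all distinct $u,v,w\in W$, we have $\Delta(uvw)\ge0$.*

*Proof of Lemma 4.2.* Fix the signs. Given the pivot $w$, let $Z_w$ be the number of vertices $v\in C$ with $wv$ positive.

Consider the pairs that contain the pivot. A pair $wv$ of color $c$ is cut with some probability $r\le1-z_{wv}$. Its expected surplus is thus at least $\frac34r\ge\frac35r(1-r)$. A neutral pair has surplus $\frac38\ge\frac35\cdot\frac14$. A pair of color $\gamma$ has expected surplus $\frac74z_{wv}-g(z_{wv})\ge0$. Together, these pairs have expected surplus at least

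$$\tfrac35\sum_{v:\ wv\text{ positive}}\operatorname{Var}\big(\mathbb 1[v\in C]\big).$$

Add the terms $\sigma(uv\mid w)$ for pairs avoiding $w$, and sum over $w\in W$. The result is at least

$$\tfrac35\sum_{w\in W}\operatorname{Var}(Z_w)+\sum_{uvw\subseteq W}\Delta(uvw)\ \ge\ 0.$$

Now average over the signs. The sign of a neutral pair avoiding the pivot is independent of $C$, so by (8) its term averages to its true expected surplus. Hence each iteration has expected cost at most the expected budget of the pairs it decides. Induction on $|W|$ completes the proof. $\square$

*Proof of Theorem 3.2.* A pair with endpoints in different classes costs exactly its budget. By Lemma 4.2, the expected total cost is at most $\sum_{uv}\mathbb E[B(uv)]$, and Lemma 4.1 gives the first claim. If $|L|=1$, every vertex is settled, so $z=y$ and $B(uv)=\frac74sdp(uv)$. $\square$

## 5 Conclusion

Triple variables and one semidefinite constraint per vertex and color are enough to pass the factor 2, for CC and for CCC with any number of colors. Every solution of the cluster LP yields a feasible solution of [CCC-SDP] with the same cost, so the $4/3$ lower bound of [8] applies to our relaxation. Its gap thus lies between $4/3$ and $7/4$ for one color, and between $4/3$ and $19/10$ in general. We leave open the exact values, and whether colors increase the gap at all.

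## Appendix A: Proof of Lemma 4.3

Let $t=z_{uvw}$. By Observation 3.1, the values $p,q$ of any two pairs of the triangle satisfy

$$(p+q-1)^+\le t\le\min\{p,q\}.\tag{9}$$

So Lemma 2.1 applies at every pivot, and the *lengths* $1-z_e$ satisfy the triangle inequality.

Each term of $\Delta$, including the covariance, is affine in the forcing probability of each positive pair. Hence $\Delta$ is a weighted average of its values in the *states* in which each positive pair is either always or never forced. We use this in A.2 and A.3.

### A.1 Three negative pairs

Let the values be $a_1,a_2,a_3$, and put $g_i=g(a_i)\le1.75a_i$. Here and below, $\{i,j,k\}=\{1,2,3\}$. Then

$$\Delta\ge\sum_i\big[g_i(g_j+g_k-g_jg_k)-g_jg_k\big]=\sum_ig_jg_k(1-g_i)\ge0.$$

### A.2 One positive pair

Let the positive pair have length $x$, and let the negative pairs have values $a\ge a'$. Put $g=g(a)$, $g'=g(a')$ and $d=a-a'$. By (9), $d\le x$. Also

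$$g-g'\le ds,\qquad\text{where } s=0.8+0.75d+1.5a'.$$

There is no covariance term. In the unforced state, $\Delta=(1-x)A_0+xA_1$, where

$$A_0=D(a)+D(a')-(g-g')^2,\qquad A_1=0.75(g+g')+0.25gg'+1.75(ag'+a'g).$$

Since $A_1\ge0$, it suffices to treat $x=d$. We have $(1-d)s\le0.8-0.75d^2+1.5a'$ and $A_1\ge(0.75+1.5a')g$. Therefore

$$\Delta\ge(1-d)D(a)-g\,d\,(0.05-0.75d^2).$$

This is nonnegative for $d\ge1/2$. For $d<1/2$, use (7) and $d(0.05-0.75d^2)\le1/200$.

The forced state occurs only if $x<1/4$. In that state,

$$\Delta=A_0+1.75x(g+g'-gg')\ge1.75dg-(g-g')^2.$$

Now $g-g'\le g(1-g')$, $g'\ge0.8a'$ and $s\le1+1.5a'$. So $(g-g')^2\le dg(1+1.5a')(1-0.8a')\le1.7dg$, and $\Delta\ge0$.

### A.3 Two positive pairs

Let the positive pairs have values $p\ge q$, and let the negative pair have value $a\ge t$.

**Neither pair is forced.** Let $P$ be as in Lemma 2.1, at the common endpoint of the positive pairs. Summing over the three pivots gives

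$$\Delta_0=1.75a(p+q-P)-2.2P+0.75(p+q)-2.3pq+g(a)\big[2pq+1.5(1-p)(1-q)\big].$$

We claim that

$$\Delta_0\ge\frac{(p-q)^2}8+\frac{t^2}{20}.\tag{10}$$

The expression $\Delta_0$ is nondecreasing in $a$ and decreasing in $P$. So we may first replace $a$ by $t$, and then $P$ by $0.85t+0.075(p+q)$. Let $\Psi(p,q)$ be the resulting difference between the two sides of (10).

By (9), $(p,q)$ lies in the triangle with corners $(t,t)$, $(1,t)$ and $(t,1)$. The function $\Psi$ is symmetric and concave in each variable. On the side $p+q=1+t$ it is affine in $pq$. Its minimum is therefore attained at one of the following three points. At the first two we check both branches of $g$.

*The point $p=q=t$.* Here $\Psi=g(t)(3.5t^2-3t+1.5)-0.7t-0.6t^2$. For $g=1$ this is $2.9t^2-3.7t+1.5>0$. For the quadratic branch,

$$\Psi=\frac t{40}\Big[\frac{15}7t(7t-3)^2+\Big(112t^2-\frac{660}7t+20\Big)\Big]\ge0,$$

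because the inner quadratic has negative discriminant.

*The point $p=q=(1+t)/2$.* Here

$$\Psi=0.01-0.81625t-0.49375t^2+g(t)(0.875+0.25t+0.875t^2).$$

For $g=1$ this is at least $0.885-0.56625t>0$. For the quadratic branch it is at least $0.01-0.11625t+0.3625t^2$, which has negative discriminant.

*The point $(1,t)$.* Here $\Psi\ge0.585-2t(1-g(t))-0.125$. By (7), $t(1-g(t))\le0.229$, so $\Psi>0$.

This proves (10).

**A pair is forced.** Suppose that a positive pair of length $x$ is forced. Let $f$ be the joining probability along the other positive pair, and let $x'$ be its length. The covariance vanishes, and

$$\Delta=1.75(a+x+x')-1-(1-g(a))\big(2f+1.75x(1-f)\big).$$

Since $a+x+x'\ge1$ by (9),

$$\Delta\ge0.75-(1-g(a))\big(2f+1.75x(1-f)\big).\tag{11}$$

**Averaging the states.** If $p\le3/4$, nothing is forced and (10) suffices.

Next let $p>3/4\ge q$, and put $x=1-p$. Then $(p-q)+t\ge2p-1\ge1/2$. By (10) and Cauchy–Schwarz, $\Delta_0\ge1/112$. In (11) we have $f=q\le a+x$, so by (7) the subtracted term is at most

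$$(1.07-1.25a)^+\big(2a+x(3.75-1.75a)\big).$$

This is affine and nondecreasing in $x$. Maximizing a quadratic in $a$ shows that it is at most $0.75$ for $x=1/8$ and at most $1.05$ for $x=1/4$. The forced state thus has value at least $-2.4(x-\frac18)^+$, which settles $x\le1/8$. For $1/8<x<1/4$ we have $\lambda(x)\le3/32$, and the average is at least

$$\frac{29}{32}\cdot\frac1{112}-1.8\Big(\frac14-x\Big)\Big(x-\frac18\Big)\ge\frac{29}{3584}-\frac{1.8}{256}>0.$$

Finally let $q>3/4$. Then $a\ge t\ge p+q-1>1/2$, and $\Delta_0\ge1/80$. By (11), every state with a forced pair has value at least $0.75-2(1-g(a))\ge-0.075$. If $p+q\ge1.53$, then $g(a)>5/8$ and all states are nonnegative. Otherwise the two forcing probabilities sum to at most $0.0225$. The average is then at least $0.9775/80-0.0225\cdot0.075>0$.

### A.4 Three positive pairs

Let the lengths be $x_1\le x_2\le x_3\le x_1+x_2$. A vertex at length $x$ from the pivot stays outside $C$ with probability $r(x)=x(1-\lambda(x))$. The function $r$ is increasing with slope at most $19/16$, and

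$$\tfrac{13}{16}x\le r(x)\le x,\qquad x-r(x)\le\tfrac3{256}.$$

Put $r_i=r(x_i)$ and $\delta_i=2r_i-1.75x_i$. Then

$$\delta_i\le r_i/4\qquad\text{and}\qquad\delta_i\le r_i^2.$$

The first bound follows from $r_i\le x_i$, and it implies the second when $x_i\ge1/4$. For $x=x_i<1/4$ we have $256(r_i^2-\delta_i)=x(1-4x)(32-87x-36x^2)\ge0$.

Let $N_i$ be the probability that neither endpoint of pair $i$ joins when the opposite vertex is the pivot. Then $0\le N_i\le\min\{r_j,r_k\}$, the covariance is $N_i-r_jr_k$, and

$$\Delta=\sum_i\big[1.2\,r_jr_k+(0.8-1.75x_i)N_i-\delta_i\big].$$

The coefficient of $N_i$ is nonnegative exactly when $x_i\le16/35$.

*Case 1: $x_3\le16/35$ and $r_1\ge r_3/2$.* We have $\Delta\ge1.2\sum_ir_jr_k-\sum_ir_i^2$. This form is concave in each variable and nonnegative at the corners of the cube $[r_3/2,r_3]^3$. It is therefore nonnegative on the whole cube.

*Case 2: $x_3\le16/35$ and $r_1<r_3/2$.* We first show that $x_1\le(1-x_2)x_3$. Suppose not. If $x_2\le1/3$, then $r_1\ge\frac{13}{16}\cdot\frac23x_3\ge r_3/2$. If $x_2>1/3$, then $x_1>2/9$, and so $r_1\ge\frac{47}{48}\cdot\frac{19}{35}x_3\ge r_3/2$. Both contradict the assumption.

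By (9), it follows that $t\ge1-x_1-x_2\ge(1-x_2)(1-x_3)$. Lemma 2.1(b) and the independence of the forcing give $N_1\ge r_2r_3$. With $d=r_3-r_2$, we obtain

$$\Delta\ge1.2r_1(2r_2+d)-1.75x_1r_2r_3-r_1^2-d^2.$$

Here $d\le\frac{19}{16}x_1\le\frac{19}{13}r_1$ and $1.75x_1r_3\le0.8x_1\le r_1\le r_2$. Hence $\Delta\ge r_1\big(0.4r_2-\frac{17}{65}d\big)\ge0$.

*Case 3: $x_2\le16/35<x_3$.* Put $R=r_1+r_2\ge x_3-\frac3{128}\ge0.9x_3$. Using $N_3\le R/2$ and $\delta_i\le r_i/4$,

$$\Delta\ge R(0.325x_3+0.15)-x_3/4\ge(0.9\cdot0.29-0.25)\,x_3>0.$$

*Case 4: $x_2>16/35$.* Using $N_2,N_3\le r_1$, $N_1\le x_2$ and $\delta_i\le r_i/4$,

$$\Delta\ge1.2x_2x_3-\frac{x_2+x_3}4+r_1\big(1.35-0.55(x_2+x_3)\big)-(1.75x_1-0.8)^+x_2.$$

The coefficient of $x_3$ is at least $0.65x_2-0.25>0$, so we may lower $x_3$ to $x_2$. The bound becomes

$$1.2x_2^2-0.5x_2+r_1(1.35-1.1x_2)-(1.75x_1-0.8)^+x_2.$$

For $x_1\le16/35$ it is positive, because $x_2>5/12$. On $[16/35,x_2]$ it is affine in $x_1$, and at $x_1=x_2$ it equals $1.65x_2(1-x_2)\ge0$. This completes the proof of Lemma 4.3. $\square$
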